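# Optimal Approximation Ratios for Sparse PCA at Nearly Linear Sparsity under the Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse principal component analysis seeks a unit vector, with at most $k$ nonzero entries out of $n$, that explains as much variance as possible. Assuming the randomized exponential time hypothesis (ETH), we determine how well this can be done in polynomial time when $k$ is linear or nearly linear in $n$. For the cardinality penalized problem, the known guarantee of the semidefinite relaxation of d'Aspremont, Bach and El Ghaoui cannot be improved at any fixed value of the normalized objective. For the constrained problem with $k=o(n)$, the same relaxation achieves the ratio $(2-o(1))(k/n)\log(n/k)$. The constant $2$ is optimal when $k\ge n^{1-1/(\log\log n)^b}$, where $b$ is an absolute constant, and under the randomized Gap-ETH when $k=n^{1-o(1)}$. For fixed $k/n$, we identify the optimal ratio as the value of a variational problem and give an algorithm that comes arbitrarily close to it.

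## 1. Introduction

Principal components are easier to interpret when they involve few variables. Given a positive semidefinite matrix $\Sigma$ of size $n$, sparsity can be imposed by a penalty or by a constraint:

$$
\phi(\rho)=\max_{\|z\|\le1}\ z^T\Sigma z-\rho\,\mathbf{Card}(z),
\qquad
\lambda_k=\max_{\|z\|=1,\ \mathbf{Card}(z)\le k}\ z^T\Sigma z. \tag{1}
$$

D'Aspremont, Bach and El Ghaoui (2008), following El Ghaoui (2006), bounded $\phi(\rho)$ by the value $\psi(\rho)$ of a semidefinite program and used it to certify solutions. With a randomization argument of Ben-Tal and Nemirovski (2002), they later proved (d'Aspremont et al., 2014) that

$$
\vartheta\Big(\frac{\psi(\rho)}{n\rho}\Big)\le\frac{\phi(\rho)}{n\rho}\le\frac{\psi(\rho)}{n\rho},
\qquad \vartheta(c)=\mathbf E(cg^2-1)_+, \tag{2}
$$

where $g$ is standard normal. We ask whether any tractable method has a better guarantee.

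Computing $\lambda_k$ is NP-hard (Magdon-Ismail, 2017). Chan et al. (2016) obtained the ratio $\max\{k/n,k^{-1/2}\}$. They also proved NP-hardness for some constant ratio, and hardness for every constant ratio under the small set expansion hypothesis. Under ETH, Barak et al. (2012) ruled out a factor $\exp((\log n)^{1/2-\epsilon})$ for the $2\to4$ norm, which sparse eigenvalues determine up to logarithms. Hopkins and Tiegel (2026) and Bhattiprolu (2026) give recent results on that problem and its relatives. None of these worst-case lower bounds matches an algorithm for (1).

There is also average-case evidence of hardness (Berthet and Rigollet, 2013; Bandeira et al., 2020; Mao and Wein, 2021). It predicts that a sparse direction can be hidden in data whose projections all look Gaussian. We derive such a statement from worst-case hypotheses, accurately enough to identify constants.

We prove three results, whose lower bounds assume the randomized ETH.

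- The curve $\vartheta$ is optimal. The relaxation distinguishes $\phi(\rho)\ge cn\rho$ from $\phi(\rho)<\vartheta(c)n\rho$. For fixed $c,\epsilon>0$, no polynomial time algorithm does so with $(1+\epsilon)\vartheta(c)$ in place of $\vartheta(c)$ (Theorem 9).
- For $k=o(n)$, the relaxation approximates $\lambda_k$ with ratio $(2-o(1))(k/n)\log(n/k)$. This is optimal when $k\ge n^{1-1/(\log\log n)^b}$. Under the randomized Gap-ETH, it is optimal when $k=n^{1-o(1)}$ (Theorem 10).
- For $k=\lfloor\delta n\rfloor$ with $\delta\in(0,1)$ fixed, the optimal ratio is the number $\gamma(\delta)$ defined in (8). A variant of the relaxation approaches it (Theorem 14).

Sections 2 and 3 set up the problem and analyze the relaxation. Section 4 constructs the hard instances, and Section 5 deduces the first two results. Section 6 treats fixed density, and Section 7 gives applications.

### Notation

We write $\mathbf{Card}(z)$ for the number of nonzero entries of $z$, $u_+=\max\{u,0\}$, and $\mathbf{Tr}(X)_+$ for the sum of the positive eigenvalues of $X$. Norms of vectors and tensors are Euclidean, and $T(x,\cdot)$ is the contraction of one index of $T$ with $x$. For $0<\delta<1$, define $t_\delta$ by $\mathbf P(|g|\ge t_\delta)=\delta$, and let

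$$
\alpha(\delta)=\mathbf E\,g^2\mathbf 1_{|g|\ge t_\delta}=\delta t_\delta^2+\mathbf E(g^2-t_\delta^2)_+ .
$$

Then $\alpha(\delta)>\delta$, and $\alpha(\delta)\sim2\delta\log(1/\delta)$ as $\delta\to0$.

## 2. Sparse PCA

Let $\Sigma=A^TA\neq0$, where $A$ has columns $a_1,\dots,a_n\in\mathbf R^d$ and $d\le n$. For a unit vector $x$, put $\phi_x(\rho)=\sum_i((a_i^Tx)^2-\rho)_+$, and let $\lambda_k(x)$ be the sum of the $k$ largest numbers $(a_i^Tx)^2$. Writing $z^T\Sigma z=\max_x(x^TAz)^2$ and maximizing first in $z$ gives (d'Aspremont et al., 2008)

$$
\phi(\rho)=\max_{\|x\|=1}\phi_x(\rho),\qquad \lambda_k=\max_{\|x\|=1}\lambda_k(x).
$$

Keeping the $k$ entries of $A^Tx$ of largest magnitude and normalizing yields a feasible $z$ with $z^T\Sigma z\ge\lambda_k(x)$. The two objectives satisfy

$$
\min\{k\rho,\phi_x(\rho)\}\le\lambda_k(x)\le k\rho+\phi_x(\rho). \tag{3}
$$

For the first inequality, either at least $k$ of the numbers $(a_i^Tx)^2$ exceed $\rho$, or all those that do are counted in $\lambda_k(x)$.

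Both complexity hypotheses are taken in their randomized form.

- **ETH** (Impagliazzo et al., 2001). For some $\zeta>0$, no randomized algorithm decides 3SAT with $m$ clauses in time $O(2^{\zeta m})$.
- **Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017). For some $\epsilon_0>0$, the same holds for distinguishing satisfiable formulas from those in which every assignment violates a fraction $\epsilon_0$ of the clauses.

A task is *hard* if no randomized polynomial time algorithm performs it with probability $2/3$ on every instance. A bounded sequence $\eta(n)>0$ is *admissible* if

$$
\eta\ge n^{-O(1/(\log\log n)^b)}\ \text{ when ETH is assumed},
\qquad
\eta\ge n^{-o(1)}\ \text{ when Gap-ETH is assumed}.
$$

The absolute constant $b$ is fixed in the proof of Theorem 8. Constant sequences are admissible.

Parameter sequences such as $k(n)$ are assumed computable in time polynomial in $n$. Gaussian samples, eigenvectors and solutions of convex programs are computed to polynomially many bits. The errors are absorbed by the tolerances in our statements, and we omit them.

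## 3. Convex Relaxation

With $B_i=a_ia_i^T-\rho\mathbf I$, the relaxation of d'Aspremont et al. (2008) is

$$
\psi(\rho)=\max_{X\succeq0,\ \mathbf{Tr}X=1}\ \sum_{i=1}^n\mathbf{Tr}(X^{1/2}B_iX^{1/2})_+ .
$$

It is a semidefinite program, since each term equals $\max_{0\preceq P_i\preceq X}\mathbf{Tr}(P_iB_i)$. Taking $X=xx^T$ shows $\psi\ge\phi$. We recall the proof of (2) in the form needed for rounding.

**Proposition 1** (d'Aspremont et al., 2014). *For $\rho>0$, one can sample in polynomial time a unit vector $x$ with $\mathbf E\,\phi_x(\rho)\ge n\rho\,\vartheta(\psi(\rho)/(n\rho))$.*

**Proof.** Let $X$ be optimal and $y\sim\mathcal N(0,X)$. The matrix $X^{1/2}B_iX^{1/2}$ has at most one positive eigenvalue $\pi_i$, with $\pi_i=0$ if there is none, and $\pi_i\le a_i^TXa_i$. Its trace is $a_i^TXa_i-\rho$, so its negative eigenvalues sum to at least $-\rho$. Two uses of Jensen's inequality give

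$$
\mathbf E\sum_i(y^TB_iy)_+\ge\sum_i\mathbf E(\pi_ig^2-\rho)_+\ge n\rho\,\vartheta\Big(\frac{\psi(\rho)}{n\rho}\Big).
$$

The left side is $\mathbf E\|y\|^2\phi_{y/\|y\|}(\rho)$. We therefore reweight the law of $y$ by $\|y\|^2$ and output $y/\|y\|$. In an eigenbasis of $X$, the reweighted law is an explicit mixture of product laws. ∎

The next result transfers this guarantee to the duality bound $U_k=\inf_{\rho\ge0}\{\psi(\rho)+k\rho\}$.

**Proposition 2.** *Let $\delta=k/n$ and $c=\vartheta^{-1}(\delta)$. Then*

$$
\frac{\delta}{\delta+c}\,U_k\le\lambda_k\le U_k .
$$

*A feasible vector attaining $1-1/n$ times the lower bound can be found in randomized polynomial time. As $\delta\to0$, we have $\delta/(\delta+c)\sim2\delta\log(1/\delta)$.*

**Proof.** The upper bound follows from (3). The function $\psi$ is continuous and nonincreasing with $\psi(0)>0$, so bisection finds $\rho$ with $\psi(\rho)=cn\rho$. Then $U_k\le(c+\delta)n\rho$. Proposition 1 gives $\mathbf E\,\phi_x(\rho)\ge k\rho$, so $\lambda_k\ge k\rho$ by (3).

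Since $\vartheta(2)\ge1$, we have $c\le2$ and $\phi_x(\rho)\le2n\rho$. Each sample thus satisfies $\phi_x(\rho)\ge(1-1/n)k\rho$ with probability at least $1/(2n^2)$, and we keep the best of polynomially many. Finally, $\log\vartheta(c)\sim-1/(2c)$ as $c\to0$, so $c\sim1/(2\log(1/\delta))$. ∎

## 4. Hard Instances

We encode a graph by a space of symmetric tensors. A large independent set gives a tensor in this space that is nearly of rank one. Without such a set, every Gaussian contraction of sufficiently high order has a slightly lighter tail than in the rank one case. These differences accumulate. After averaging the right number of independent copies, the rank one direction is still sparse in the first case, while every direction is nearly Gaussian in the second.

Using many copies of a short witness is the birthday method of Aaronson et al. (2009), developed by Harrow and Montanaro (2013), Barak et al. (2012) and Manurangsi (2017). We combine it with moments of order close to two, which control the whole distribution of the average.

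### 4.1 Graphs

The starting point is standard (Feige et al., 1996; Zuckerman, 1996). Put $s=4m$ under Gap-ETH. Put $s=\lceil m(\log m)^{b_0}\rceil$ under ETH, where $b_0$ is a large absolute constant.

**Lemma 3.** *Fix an integer $\Gamma\ge1$. A formula with $m$ clauses, promised to be a gap instance under Gap-ETH, can be mapped in randomized polynomial time to a graph with $N=O(s)$ vertices such that:*

- *in the yes case, there is an independent set of size $\Gamma s$;*
- *in the no case, with probability $1-o(1)$, every independent set has size at most $s$.*

**Proof.** Under ETH, first apply the PCP theorem of Dinur (2007), which produces a gap instance with $m(\log m)^{O(1)}$ clauses. In either case we now have a gap instance with at most $3s/4$ variables.

Draw $\Gamma s$ independent random $t$-tuples of clauses, where $(1-\epsilon_0)^t\le1/(6\Gamma)$. Create a vertex for each drawn tuple and each satisfying assignment of its variables, and join conflicting assignments. The independence number is the largest number of tuples satisfied by one assignment, which settles the yes case.

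A binomial variable $Z$ satisfies

$$
\mathbf P(Z\ge u)\le2^{-u}\qquad\text{for }u\ge6\,\mathbf EZ. \tag{4}
$$

Taking $u=s$ and a union bound over $2^{3s/4}$ assignments settles the no case. ∎

### 4.2 Tensors supported on independent sets

Fix an even integer $D$ with $4\le D\le s/2$, and put

$$
\kappa=1/200,\qquad\beta=D/s,\qquad r=\kappa\beta D/4 .
$$

A tuple of $j$ vertices is *allowed* if its entries form an independent set with at least $j-r$ distinct elements. Let $V_j$ be the space of symmetric tensors of order $j$ on $\mathbf R^N$ supported on allowed tuples. Deleting an entry keeps a tuple allowed, so contraction with any vector maps $V_j$ into $V_{j-1}$.

**Lemma 4.** *Let $\Gamma\ge24J^2/\kappa$. In the yes case, there is a unit vector $x$ such that $x^{\otimes j}$ has squared distance at most $2^{-r}$ from $V_j$ for every $j\le JD$.*

**Proof.** Let $x$ be the normalized indicator of an independent set of size $\Gamma s$. The squared distance is the probability that more than $r$ of $j$ uniform draws from this set repeat an earlier draw. The number of repeats is dominated by a binomial variable of mean $j^2/(\Gamma s)\le r/6$, so (4) applies. ∎

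The following estimate drives the no case. For $j=2$ and no repeats, it is a weak form of the inequality of Motzkin and Straus (1965).

**Lemma 5.** *Suppose every independent set has size at most $s$, and let $D/2\le j\le s$. All unit $T\in V_j$ and unit $x$ satisfy*

$$
\|T(x,\cdot)\|^2\le1-\kappa j/s\le1-\kappa\beta/2 .
$$

*The same holds with complex entries.*

**Proof.** Taking absolute values, we may assume that $T$ and $x$ are nonnegative. Put $\epsilon=1-\|T(x,\cdot)\|^2$, and suppose that $\epsilon\le\kappa j/s$. Note that also $r/j\le\kappa j/s$.

Draw $(v_1,\dots,v_j)$ with probability $T(v_1,\dots,v_j)^2$. This law is exchangeable. Let $R=(v_1,\dots,v_{j-1})$, and let $t_R$ be the normalized slice $T(R,\cdot)$. Its squared entries give the conditional law of $v_j$. Since $\mathbf E(t_R^Tx)^2=1-\epsilon$ and $0\le t_R^Tx\le1$,

$$
\mathbf E\|t_R-x\|^2\le2\epsilon. \tag{5}
$$

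Let $\nu$ be the probability measure with weights $x_v^2$. Let $S_i$ consist of $v_1,\dots,v_i$ and their neighbors, with $S_0=\emptyset$, and put $q_i=\mathbf E\,\nu(S_i)$. We bound $q_{j-1}$ in two ways.

The vertex $v_j$ lies in $S_{j-1}$ only if it equals another entry. At most $2r$ positions of an allowed tuple have this property, so the event has probability at most $2r/j$. Restricting $x=t_R+(x-t_R)$ to $S_{j-1}$ and using (5) gives

$$
q_{j-1}\le4r/j+4\epsilon\le8\kappa j/s=j/(25s). \tag{6}
$$

For the lower bound, fix $0\le i\le j-2$. Call a vertex *good* if the part of its closed neighborhood outside $S_i$ has measure at least $1/(4s)$. Consider the vertices outside $S_i$ that are not good. They are covered by the closed neighborhoods of a maximal independent subset of them, which has at most $s$ elements. Their measure is therefore at most $1/4$, and the good vertices have measure at least $3/4-\nu(S_i)$.

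The tuples $(v_1,\dots,v_i,v_{i+1})$ and $(v_1,\dots,v_i,v_j)$ have the same law. Given $R$, the law of $v_j$ is within total variation $\|t_R-x\|$ of $\nu$. Hence

$$
\mathbf P(v_{i+1}\text{ is good})\ge\tfrac34-q_i-\sqrt{2\epsilon}\ge\tfrac34-\tfrac1{25}-\tfrac1{10}>\tfrac12 .
$$

Thus $q_{i+1}\ge q_i+1/(8s)$, and $q_{j-1}\ge(j-1)/(8s)\ge j/(16s)$. This contradicts (6). ∎

### 4.3 Gaussian and sparse directions

Let $g_{l,j}$ be independent standard Gaussian vectors in $\mathbf R^N$. For an integer $M$, define a random vector $a\in V_D$ by

$$
\langle a,T\rangle=\frac1{\sqrt M}\sum_{l=1}^MT(g_{l,1},\dots,g_{l,D}). \tag{7}
$$

The right side has mean zero and variance $\|T\|^2$ for every tensor $T$ of order $D$.

**Proposition 6.** *Let $\Gamma\ge24/\kappa$. There are absolute constants $C,c_0>0$ and an explicit $M\le2e^D$ such that, with $\eta_0=Ce^{-c_0\beta^2D}$:*

1. *every unit $T\in V_D$ satisfies $\mathbf E\langle a,T\rangle^4\le3^D$;*
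2. *in the no case, every unit $T\in V_D$ satisfies $\sup_u|\mathbf P(\langle a,T\rangle\le u)-\mathbf P(g\le u)|\le\eta_0$;*
3. *in the yes case, some unit $T\in V_D$ satisfies $\mathbf E\min\{\langle a,T\rangle^2,1\}\le\eta_0$.*

**Proof.** Let $f=T(g_1,\dots,g_D)$, and contract one index at a time. Given the earlier contractions, each step multiplies the squared norm by a variable distributed as $\sum_iw_i\xi_i^2$. Here the $\xi_i$ are independent standard normal variables. The $w_i$ are the squared singular values of $x\mapsto T'(x,\cdot)$, where $T'$ is the current normalized tensor, so they sum to one. Convexity gives $\mathbf Ef^4\le3^D$. Part 1 follows, since $\mathbf E\langle a,T\rangle^4$ is a convex combination of $\mathbf Ef^4$ and $3$.

Put $h(p)=\log\mathbf E|g|^{2+2p}$. For $|p|\le1/2$, we have $h(p)\le h_1p+h_2p^2$, where $h_1=\mathbf E\,g^2\log g^2\approx0.73$ and $h_2\ge1$ is a constant. For $0<p\le1/2$, the function

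$$
\Phi(w)=\mathbf E\Big(\sum_iw_i\xi_i^2\Big)^{1+p}
$$

is convex and symmetric, and is at most $e^{h(p)}$ on the simplex.

In the no case, Lemma 5 gives $\max_iw_i\le1-\epsilon$ during the first $D/2$ steps, where $\epsilon=\kappa\beta/2$. Then $w$ is majorized by $(1-\epsilon,\epsilon,0,\dots)$, so

$$
\Phi(w)\le(1-2\epsilon)e^{h(p)}+2\epsilon\,\Phi(\tfrac12,\tfrac12,0,\dots).
$$

In polar coordinates, $\xi_1^2=W(\xi_1^2+\xi_2^2)/2$, where $W$ is independent of the radius, $\mathbf EW=1$ and $\mathbf E\,W\log W=1-\log2>0.3$. Consequently

$$
\frac{\Phi(\frac12,\frac12,0,\dots)}{e^{h(p)}}=\frac1{\mathbf EW^{1+p}}\le\frac1{1+0.3p}\le1-\frac p4 .
$$

Multiplying the bounds for all $D$ steps gives, with $c_1=\kappa/8$,

$$
\mathbf E|f|^{2+2p}\le\exp\big(D\,h(p)-c_1p\beta D\big).
$$

Choose

$$
M=\big\lceil e^{(h_1-c_1\beta/2)D}\big\rceil,\qquad p=\frac{c_1\beta}{4h_2},\qquad c_0=\frac{c_1^2}{16h_2}.
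$$

Then $M^{-p}\mathbf E|f|^{2+2p}\le e^{-c_0\beta^2D}$. The Berry–Esseen theorem of Katz (1963) bounds the distance in part 2 by an absolute constant, independent of $p\in(0,1/2]$, times $M^{-p}\mathbf E|f|^{2+2p}$. This proves part 2.

In the yes case, let $F$ be the right side of (7) at the tensor $x^{\otimes D}$ of Lemma 4. Each summand $f_l$ is a product of $D$ independent standard normal variables. By symmetry of the summands and concavity,

$$
\mathbf E\Big|\sum_lf_l\Big|^{2-2p}\le\mathbf E\Big(\sum_lf_l^2\Big)^{1-p}\le Me^{Dh(-p)} .
$$

Therefore

$$
\mathbf E\min\{F^2,1\}\le\mathbf E|F|^{2-2p}\le M^pe^{Dh(-p)}\le2e^{-c_0\beta^2D}.
$$

Let $T$ be the normalized projection of $x^{\otimes D}$ on $V_D$. Then $\mathbf E(\langle a,T\rangle-F)^2\le2\cdot2^{-r}$, and $2^{-r}\le e^{-c_0\beta^2D}$. Part 3 follows from $\min\{(u+v)^2,1\}\le2\min\{u^2,1\}+2v^2$. ∎

### 4.4 Sampling

We now replace the random vector by finitely many columns.

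**Lemma 7.** *Let $a_1,\dots,a_n$ be independent copies of $a\in\mathbf R^d$, where $\mathbf E(a^Tx)^4\le\Lambda$ for all unit $x$. Then*

$$
\mathbf E\sup_{\|x\|=1,\ 0\le\rho\le\rho_0}\Big|\frac{\phi_x(\rho)}n-\mathbf E((a^Tx)^2-\rho)_+\Big|\le\frac{4(d\sqrt\Lambda+\rho_0)}{\sqrt n}.
$$

**Proof.** Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction inequality for $u\mapsto u_+$ (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor $2$. They bound the left side by

$$
\frac4n\,\mathbf E\Big(\Big\|\sum_i\varepsilon_ia_ia_i^T\Big\|_F+\rho_0\Big|\sum_i\varepsilon_i\Big|\Big).
$$

Now use the Cauchy–Schwarz inequality and $\mathbf E\|a\|^4\le d^2\Lambda$. ∎

The construction gives the following theorem.

**Theorem 8.** *Assume ETH or Gap-ETH, and let $\eta\le1/2$ be admissible. Given $\Sigma\succeq0$ with $\lambda_{\max}(\Sigma)\le(1+\eta)n$, it is hard to distinguish:*

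- *(yes) $\phi(1/\eta)\ge(1-\eta)n$;*
- *(no) $\phi(\rho)\le n\big(\mathbf E(g^2-\rho)_++\eta\big)$ for all $0\le\rho\le1/\eta$.*

**Proof.** Apply Lemma 3 with $\Gamma=24/\kappa$. The space $V_D$ has an orthonormal basis indexed by allowed multisets, so

$$
d=\dim V_D\le\binom{N+D}D\le(C_1/\beta)^D
$$

for a constant $C_1\ge1$. Let the columns of $A$ be $n=\lceil(2C_1/\beta)^{4D}\rceil$ independent copies of $a$. Up to multinomial normalizations, the coordinates of a summand in (7) are coefficients of the polynomial $u\mapsto\prod_jg_{l,j}^Tu$. Thus $A$ is computed in time polynomial in $n$ and $m$, with an exponent independent of $\beta$.

Suppose a polynomial time distinguisher exists. We choose $D$ so that the total time is $O(2^{\zeta m})$ and $\eta_0=o(\eta^2)$.

- Under Gap-ETH, take $D\sim\beta_0s$ for a small constant $\beta_0$. Then $\log n=O(\beta_0\log(1/\beta_0)m)$ and $\eta_0=n^{-\Omega(1)}$.
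- Under ETH, take $D\sim m/(\log m)^2$. Then $\log n=\Theta(D\log\log m)=o(m)$ and $\beta\sim(\log m)^{-b_0-2}$. With $b=2b_0+5$, the quantity $\beta^2D$ grows faster than $\log n/(\log\log n)^b$.

If $\mathbf EF^2=1$, then $\mathbf E(F^2-\rho)_+=1-\mathbf E\min\{F^2,\rho\}$. Apply this to $F=\langle a,T\rangle$. In the no case, Proposition 6 shows that it is within $2\rho\eta_0$ of $\mathbf E(g^2-\rho)_+$ for every unit $T$. In the yes case, it is at least $1-\eta_0/\eta$ for some unit $T$ and $\rho=1/\eta$. Both errors are $o(\eta)$ in the required range.

Finally, $d\,3^{D/2}\le n^{1/4}$. By Lemma 7 and Markov's inequality, the sampling error is at most $\eta/2$ with probability $1-o(1)$. The case $\rho=0$ also gives the bound on $\lambda_{\max}(\Sigma)$. The distinguisher therefore decides the formula, contrary to the hypothesis. ∎

## 5. Optimality of the Relaxation

Theorem 8 matches both guarantees of Section 3.

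**Theorem 9.** *Assume ETH or Gap-ETH, and fix $\epsilon>0$. Let $c=c(n)>0$ be bounded, with $\vartheta(c)$ admissible; any constant $c>0$ qualifies. It is hard to distinguish*

$$
\phi(\rho)\ge c\,n\rho\qquad\text{from}\qquad\phi(\rho)\le(1+\epsilon)\,\vartheta(c)\,n\rho .
$$

*By contrast, testing whether $\psi(\rho)\ge cn\rho$ distinguishes the first case from $\phi(\rho)<\vartheta(c)n\rho$.*

**Proof.** The last assertion is (2). For the first, apply Theorem 8 with $\eta=\epsilon'\vartheta(c)$, where $\epsilon'$ is a small constant, and take $\rho=(1-\eta)/c$. Since $\vartheta(c)\le c$, we have $\rho\le1/\eta$.

In the yes case, $\phi(\rho)\ge(1-\eta)n=cn\rho$. In the no case, we use $\mathbf E(g^2-\rho)_+\le(\vartheta(c)+\eta)/c$ to get

$$
\frac{\phi(\rho)}{n\rho}\le\frac{\vartheta(c)+\eta+c\eta}{1-\eta}\le(1+\epsilon)\vartheta(c). \qquad ∎
$$

**Theorem 10.** *Assume ETH or Gap-ETH, fix $\epsilon>0$, and let $\delta=k(n)/n<1$ be admissible. It is hard to approximate $\lambda_k$ with ratio $(1+\epsilon)\alpha(\delta)$, even if only the value is required. If also $k=o(n)$, the relaxation achieves the ratio*

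$$
(2-o(1))\,\frac kn\log\frac nk,
$$

*and the ratio $(2+\epsilon)(k/n)\log(n/k)$ is hard to achieve.*

**Proof.** Apply Theorem 8 with $\eta=\epsilon'\delta$. In the yes case, (3) gives

$$
\lambda_k\ge\min\{k/\eta,(1-\eta)n\}=(1-\eta)n .
$$

In the no case, $t_\delta^2\le1/\delta\le1/\eta$ by Markov's inequality, so

$$
\lambda_k\le kt_\delta^2+\phi(t_\delta^2)\le n(\alpha(\delta)+\eta)\le(1+\epsilon')\alpha(\delta)n .
$$

Taking $\epsilon'$ small proves the first assertion. The second follows from Proposition 2 and the asymptotics of $\alpha$. ∎

## 6. The Exact Ratio at Fixed Density

Fix $\delta\in(0,1)$ and let $k=\lfloor\delta n\rfloor$. Here $\alpha(\delta)$ is not the exact threshold: adding one known direction to the Gaussian ones makes the problem strictly harder. We show that one such direction accounts for the worst case. As in the theorem of Raghavendra (2008) for constraint satisfaction, the same objects describe both the loss in rounding and the hard instances.

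### 6.1 Scalar models

For a square integrable random variable $Y$, define

$$
\|Y\|_{(\delta)}^2=\max_{0\le u\le1,\ \mathbf Eu\le\delta}\mathbf E\,uY^2=\min_{\rho\ge0}\big\{\rho\delta+\mathbf E(Y^2-\rho)_+\big\}.
$$

This is a norm that depends only on the law of $Y$. Its square lies between $\delta\,\mathbf EY^2$ and $\mathbf EY^2$, and the minimum is attained at some $\rho\le\mathbf EY^2/\delta$. If $a$ is a uniformly chosen column of $A$, then $\lambda_k(x)=(1+O(1/n))\,n\|a^Tx\|_{(\delta)}^2$.

A *model* consists of a random type $\omega$ with finitely many values and, for each type, two reals $\mu_\omega,\sigma_\omega$ and a finitely supported variable $\xi_\omega$ of mean zero and variance one. The variables $\xi_\omega$ and $g$ are drawn independently of the type, and we require $\mathbf E(\mu_\omega^2+\sigma_\omega^2)>0$. Put

$$
Y_\theta=\mu_\omega\cos\theta+\sigma_\omega\xi_\omega\sin\theta,
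\qquad
G_\theta=\mu_\omega\cos\theta+\sigma_\omega g\sin\theta,
$$

and define

$$
\gamma(\delta)=\inf_{\text{models}}\ \frac{\max_\theta\|G_\theta\|_{(\delta)}^2}{\max_\theta\|Y_\theta\|_{(\delta)}^2}. \tag{8}
$$

Appendix A shows that

$$
\frac{\alpha(\delta)}{1+\alpha(\delta)}\le\gamma(\delta)<\alpha(\delta). \tag{9}
$$

For example, $0.077<\gamma(0.01)<0.085$.

### 6.2 A relaxation with first moments

Scale $A$ so that $\lambda_{\max}(\mathbf E\,aa^T)=1$. Let the unit vector $x_*$ maximize $\|a^Tx\|_{(\delta)}^2$, with value $v_*\in[\delta,1]$.

Let $\mathcal K(v)$ be the set of pairs $(y,X)$ with $X\succeq yy^T$ and $\mathbf{Tr}X=1$ for which there are $2\times2$ matrices $P_i$ satisfying

$$
0\preceq P_i\preceq Z_i:=\begin{pmatrix}1&a_i^Ty\\a_i^Ty&a_i^TXa_i\end{pmatrix},
\qquad\frac1n\sum_i(P_i)_{11}\le\delta,
\qquad\frac1n\sum_i(P_i)_{22}\ge v .
$$

This set is convex and compact. For $v\le v_*$ it contains $(x_*,x_*x_*^T)$, as we see by taking $P_i=u_iZ_i$ with optimal weights $u_i$.

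Rounding needs a point with small covariance. The next lemma plays the role of conditioning in global correlation rounding (Barak et al., 2011).

**Lemma 11.** *Let $v\le v_*$ and $0<\tau<1$. By solving $(2d)^{O(1/\tau^2)}$ semidefinite programs, one finds $(y,X)\in\mathcal K(v)$ with $\|X-yy^T\|_F\le\tau$.*

**Proof.** Given $w\in\mathbf R^d$, minimize over $\mathcal K(v)$ the Frobenius norm of

$$
S=X-yw^T-wy^T+ww^T=(X-yy^T)+(y-w)(y-w)^T .
$$

If $\|S\|_F\le\tau$, we are done, because $0\preceq X-yy^T\preceq S$. Otherwise, since $S$ is affine in $(y,X)$, the first order optimality condition gives

$$
(x_*-w)^TS(x_*-w)\ge\|S\|_F^2>\tau^2 .
$$

Suppose $\|x_*-w\|\le1$. Then $\mathbf{Tr}S\le(1+\|w\|)^2\le9$, so some vector $u$ in an orthonormal eigenbasis of $S$ has $|u^T(x_*-w)|\ge\tau/3$. Moving to one of the $2d$ points $w\pm\tau u/3$ therefore reduces $\|x_*-w\|^2$ by at least $\tau^2/9$. Start from $w=0$ and explore all branches to depth $\lceil9/\tau^2\rceil$. One branch must succeed. ∎

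**Proposition 12.** *For fixed $\delta\in(0,1)$ and $\epsilon>0$, a randomized polynomial time algorithm achieves the ratio $\gamma(\delta)-\epsilon$.*

**Proof.** Let $\tau$ be a small constant. By trying a grid of values, we may assume $v_*-\tau\le v\le v_*$. Lemma 11 gives $(y,X)\in\mathcal K(v)$ such that $Q=X-yy^T$ has $\|Q\|_F\le\tau^2$.

Put $P_i'=(1-\tau)P_i+\tau\delta Z_i$. Both $P_i'$ and $Z_i-P_i'$ are positive semidefinite with positive first entry. Each is therefore the matrix of moments of orders $0,1,2$ of a measure on at most two points. The two measures sum to a probability law with mean $a_i^Ty$ and variance $a_i^TQa_i$. Draw $i$ uniformly, and draw $Y$ from this law. The event that $Y$ comes from the first measure has probability at most $\delta$, so

$$
\|Y\|_{(\delta)}^2\ge(1-\tau)v .
$$

If $\mathbf{Tr}Q\le\tau$, then $\|a^Ty\|_{(\delta)}\ge\|Y\|_{(\delta)}-\sqrt\tau$, and $y/\|y\|$ is nearly optimal.

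Otherwise, put $\hat Q=Q/\mathbf{Tr}Q$, so that $\lambda_{\max}(\hat Q)\le\tau$. Let $\hat y=y/\|y\|$, or any unit vector if $y=0$. Take $i$ as the type, with $\mu_i=a_i^T\hat y$ and $\sigma_i^2=a_i^T\hat Qa_i$. Since $\|y\|^2+\mathbf{Tr}Q=1$, the variable $Y$ is one of the variables $Y_\theta$ of such a model. By (8), some $\theta$ satisfies

$$
\|G_\theta\|_{(\delta)}^2\ge\gamma(\delta)(1-\tau)v .
$$

Trying a grid of angles loses only $O(\tau)$.

Draw $y'\sim\mathcal N(0,\hat Q)$ and put $x=\hat y\cos\theta+y'\sin\theta$. The functions $\|x\|^2$ and $n^{-1}\sum_i((a_i^Tx)^2-\rho)_+$ have means $1$ and $\mathbf E(G_\theta^2-\rho)_+$. Their gradients in $x$ have norm at most $2\|x\|$. The Gaussian Poincaré inequality thus bounds their variances by $4\tau$.

Apply Chebyshev's inequality on a grid of values of $\rho$ in $[0,1/\delta]$ with mesh $\tau^{1/4}$. With probability $1-O(\tau^{1/4}/\delta)$, all deviations are at most $\tau^{1/4}$. The functions are $1$-Lipschitz in $\rho$, and larger $\rho$ give $\rho\delta>1\ge\|G_\theta\|_{(\delta)}^2$. Hence

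$$
\|a^Tx\|_{(\delta)}^2/\|x\|^2\ge\gamma(\delta)v_*-O(\tau^{1/4}).
$$

Since $v_*\ge\delta$, the best candidate has the required ratio when $\tau$ is small and $n$ is large. Bounded $n$ is handled by enumeration. ∎

### 6.3 Matching instances

We use standard facts about Hermite polynomials. For a standard Gaussian vector in a Euclidean space, let $H_j$ be the usual linear isometry from symmetric tensors of order $j$ to Hermite polynomials of pure degree $j$. Different degrees are orthogonal. A polynomial $F$ of degree at most $J$ satisfies $\mathbf EF^4\le9^J(\mathbf EF^2)^2$.

We also use the following theorem (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Consider sequences of symmetric tensors $f_j$ of orders $1\le j\le J$ whose norms converge. Suppose that $\|L^TL\|_F\to0$ for every flattening $L$ of $f_j$ into a matrix with at least one index on each side. Then the variables $H_j(f_j)$ converge jointly in law to independent centered Gaussian variables.

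**Lemma 13.** *Fix $\epsilon>0$ and finitely many real functions $\xi_\omega$ on $\mathbf F_2^\ell$, each of mean zero and variance one. Take $\Gamma$ large, $s$ as under ETH, and $D\sim m/(\log m)^2$. From the graph one can sample, in time $2^{o(m)}$, centered random vectors $e_\omega$ in a common space, with identity covariance and uniformly bounded fourth moments in all unit directions, such that:*

- *in the yes case, there is one unit $T$ for which each $\langle e_\omega,T\rangle$ is within $L^2$ distance $\epsilon+o(1)$ of a copy of $\xi_\omega$;*
- *in the no case, $\langle e_\omega,T\rangle$ converges in law to $g$ along every sequence of graphs and unit vectors $T$.*

**Proof.** We first represent all the $\xi_\omega$ with the same weight in each Hermite degree. Take independent standard normal variables $y_u$, $u\in\mathbf F_2^\ell$. The sum $U=\sum_{u:\,y_u<0}u$ is uniform on $\mathbf F_2^\ell$. For $\chi\ne0$,

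$$
(-1)^{\chi\cdot U}=\prod_{u:\,\chi\cdot u=1}\operatorname{sign}y_u .
$$

Every Hermite monomial of this product involves exactly the $2^{\ell-1}$ variables displayed. Different characters thus use disjoint sets of monomials, and all have the same squared norm $w_j$ in degree $j$. By Parseval's identity, the degree $j$ part of $\xi_\omega(U)$ is $\sqrt{w_j}\,H_j(c_{\omega,j})$ for a unit symmetric tensor $c_{\omega,j}$. Choose $J$ with $\bar w=\sum_{j\le J}w_j\ge1-\epsilon^2/2$, and take $\Gamma\ge24J^2/\kappa$.

Let $\mathcal E=(\mathbf R^N)^{\otimes D}$, and regard $V_{jD}$ as a space of symmetric tensors of order $j$ over $\mathcal E$. Take a standard Gaussian vector $(g_u)_u$ in $\mathbf R^{2^\ell}\otimes\mathcal E$. For $T=(T_j)\in\bigoplus_{j=1}^JV_{jD}$, define

$$
\langle e_\omega,T\rangle=\sum_{j=1}^JH_j(c_{\omega,j}\otimes T_j).
$$

The moment assertions follow from the facts above, and the sampling time is $N^{O(JD)}=2^{o(m)}$.

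In the yes case, substitute $T_j=\sqrt{w_j/\bar w}\,x^{\otimes jD}$. The sum becomes the normalized degree $J$ truncation of $\xi_\omega(U)$, with $y_u=\langle g_u,x^{\otimes D}\rangle$. Its squared distance from $\xi_\omega(U)$ is $2-2\sqrt{\bar w}\le\epsilon^2$. By Lemma 4, projecting on the spaces $V_{jD}$ and normalizing changes $T$ by $o(1)$.

For the no case, we first bound the operator norm of a unit $T\in V_{2D}$, viewed as a matrix on $\mathcal E$. For independent standard complex Gaussian vectors, Wick's formula gives the identity underlying the product test of Harrow and Montanaro (2013):

$$
\mathbf E|T(g_1,\dots,g_{2D})|^4=\sum_{I\subseteq\{1,\dots,2D\}}\|T_I^TT_I\|_F^2,
$$

where $T_I$ is the flattening with row indices $I$. By symmetry, the right side is at least $\binom{2D}D\|T\|_{\rm op}^4$. On the left, each contraction contributes a factor equal to one plus the sum of the fourth powers of the current normalized singular values. This is at most $2$, and by Lemma 5 it is at most $2-\kappa\beta/2$ for the first $D$ steps. Since $\binom{2D}D\ge4^D/(2D+1)$,

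$$
\|T\|_{\rm op}^4\le\tau^4:=(2D+1)e^{-\kappa\beta D/4}\longrightarrow0 .
$$

Now test a flattening of $T_j$ against unit tensors $R\in\mathcal E^{\otimes i}$ and $S\in\mathcal E^{\otimes(j-i)}$, where $0<i<j$. Fix all but one $\mathcal E$-index on each side. This gives slices $R_p,S_q\in\mathcal E$ and $T_{pq}\in V_{2D}$, and

$$
|\langle T_j,R\otimes S\rangle|\le\tau\sum_{p,q}\|T_{pq}\|\,\|R_p\|\,\|S_q\|\le\tau\|T_j\| .
$$

Each flattening $L$ of $c_{\omega,j}\otimes T_j$ is a Kronecker product of flattenings. Hence $\|L\|_{\rm op}\le\tau$ and $\|L^TL\|_F\le\tau$. Every subsequence has a further subsequence on which the norms $\|T_j\|$ converge, and there the cited theorem gives the limit $\mathcal N(0,1)$. ∎

**Theorem 14.** *Fix $\delta\in(0,1)$ and $\epsilon>0$, and let $k=\lfloor\delta n\rfloor$. The ratio $\gamma(\delta)-\epsilon$ for $\lambda_k$ is achievable in randomized polynomial time. Under ETH, the ratio $\gamma(\delta)+\epsilon$ is hard to achieve.*

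**Proof.** The first assertion is Proposition 12. For the second, choose a model whose ratio in (8) is below $\gamma(\delta)+\epsilon/2$. This ratio is continuous under $L^2$ perturbations. By rounding probabilities, centering and rescaling, we may assume that each $\xi_\omega$ is a function on $\mathbf F_2^\ell$.

Apply Lemma 13 with a small accuracy $\epsilon'$. Draw a type and put $a=(\mu_\omega,\sigma_\omega e_\omega)$. Every unit vector has the form $x=(\cos\theta,T\sin\theta)$ with $\|T\|=1$. In the yes case,

$$
\max_x\|a^Tx\|_{(\delta)}\ge\max_\theta\|Y_\theta\|_{(\delta)}-O(\epsilon')-o(1).
$$

In the no case, take maximizers $x$ and any subsequence on which their angles converge to some $\theta$. Then $a^Tx\to G_\theta$ in law, and the second moments converge. Thus $\mathbf E((a^Tx)^2-\rho)_+\to\mathbf E(G_\theta^2-\rho)_+$ for each $\rho$, which gives

$$
\max_x\|a^Tx\|_{(\delta)}\le\max_\theta\|G_\theta\|_{(\delta)}+o(1).
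$$

Take $n=md^2=2^{o(m)}$ independent columns, where $d$ is the dimension of $a$. Lemma 7 with a constant $\rho_0$ shows that $\lambda_k/n=\max_x\|a^Tx\|_{(\delta)}^2+o(1)$ with probability $1-o(1)$. For small $\epsilon'$, an algorithm with ratio $\gamma(\delta)+\epsilon$ therefore decides the formula in time $2^{o(m)}$. ∎

## 7. Applications

In this section we assume ETH or Gap-ETH, and take $k/n<1$ admissible and $\epsilon>0$ fixed.

### 7.1 Upper bounds on sparse eigenvalues

An optimality test compares a candidate solution with a computable upper bound on $\lambda_k$. Consider any such bound that runs in polynomial time. For infinitely many $n$, it must be at least $(1-\eta)n$ on some no instance from the proof of Theorem 10, since otherwise it would distinguish the two cases. On those instances, the bound is at least $(1-\epsilon)\lambda_{\max}(\Sigma)$ and at least $(1-\epsilon)\lambda_k/\alpha(k/n)$. When $k=o(n)$, Proposition 2 therefore shows that $U_k$ has asymptotically the smallest worst-case gap among tractable bounds.

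### 7.2 Sparse recovery

The restricted isometry constant of order $k$ of a matrix $F$ is the maximum of $|\|Fz\|^2-1|$ over unit $k$-sparse vectors $z$. For the instances of Theorem 8, choose a square matrix $F$ with $F^TF=\mathbf I-\Sigma/((1+\eta)n)$. Its constant is $\lambda_k/((1+\eta)n)$. It is thus hard to distinguish a constant of at least $1-\epsilon$ from one of at most $(1+\epsilon)\alpha(k/n)$. Natarajan and Wu (2014) obtained arbitrary constant gaps under the small set expansion hypothesis.

## 8. Conclusion

Under the randomized ETH, the loss in (2) is intrinsic to penalized sparse PCA. The same relaxation gives the optimal ratio for the constrained problem at admissible vanishing densities, and a variant approaches the optimal ratio at every fixed density. We have not proved NP-hardness of these thresholds, and our lower bounds do not reach $k=n^{1-c}$ for a fixed $c>0$. We also have no closed form for $\gamma(\delta)$.

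## Appendix A. Bounds on the Threshold

We prove (9), writing $\alpha=\alpha(\delta)$.

**Lower bound.** Let $R=\max_\theta\|G_\theta\|_{(\delta)}^2$ in a given model. The angle $0$ gives $\|\mu_\omega\|_{(\delta)}^2\le R$. The angle $\pi/2$ and the event $|g|\ge t_\delta$ give $\alpha\,\mathbf E\sigma_\omega^2\le R$. Hence

$$
\|Y_\theta\|_{(\delta)}\le\sqrt R\,|\cos\theta|+\sqrt{R/\alpha}\,|\sin\theta|\le\sqrt{R(1+1/\alpha)} .
$$

**Upper bound.** Put $f(q)=\|q+\sqrt{1-q^2}\,g\|_{(\delta)}^2$ for $0\le q\le1$. This function is continuous, with $f(0)=\alpha$ and $f(1)=\delta<\alpha$. We claim that $f(q)<\alpha$ for $0<q<1$ as well.

Let $W=(q+\sqrt{1-q^2}\,g)^2$. The ratio of its density to that of $g^2$, at $u>0$, is proportional to

$$
\exp\Big(-\frac{q^2u}{2(1-q^2)}\Big)\cosh\Big(\frac{q\sqrt u}{1-q^2}\Big).
$$

This ratio is strictly log-concave and tends to zero, so it exceeds one exactly on a bounded interval. Subtract from $(u-t_\delta^2)_+$ the affine function that agrees with it at the endpoints of this interval. The difference is nonpositive inside the interval, nonnegative outside, and not identically zero. Since $\mathbf EW=\mathbf Eg^2$, it follows that $\mathbf E(W-t_\delta^2)_+<\mathbf E(g^2-t_\delta^2)_+$. This proves the claim.

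Now take a single type with $\mu=\sqrt{1+h}$ and $\sigma=1$, where $h>0$. Let $\xi$ equal $\sqrt{(1-\delta)/\delta}$ with probability $\delta$, and $-\sqrt{\delta/(1-\delta)}$ otherwise. Selecting the first event gives

$$
\max_\theta\|Y_\theta\|_{(\delta)}^2\ge1+h\delta .
$$

On the other hand, put $q^2=(1+h)\cos^2\theta/(1+h\cos^2\theta)\ge\cos^2\theta$. Then

$$
\|G_\theta\|_{(\delta)}^2=(1+h\cos^2\theta)f(q)\le(1+hq^2)f(q).
$$

For $q^2\le\delta/2$, this is at most $(1+h\delta/2)\alpha$. For $q^2\ge\delta/2$, it is at most $\alpha$ when $h$ is small, by compactness. Thus $\gamma(\delta)\le\alpha(1+h\delta/2)/(1+h\delta)<\alpha$. ∎
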